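\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\def\eps{\varepsilon}
\def\F{\mathcal{F}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\one{\mathbf{1}}
\newcommand{\claim}[2]{\smallskip\noindent\emph{Claim #1: #2}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimally Oscillating Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when, and with what probability, a nonnegative martingale on
infinite strings can upcross the interval $[1-f(m),1+f(m)]$ at least $m$ times
for all $m$ simultaneously. Leike and Hutter achieved this for summable $f$ and
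stated that summability is necessary. We show that it is not: the exact
condition is $mf(m)\to0$. Under this condition, and for every nonatomic
measure, the supremum of the success probability equals the corresponding
probability for Brownian motion absorbed at zero. We also find the possible
growth rates of the expected number of upcrossings, which answers a question of
Leike and Hutter. The results are applied to minimum description length and to
mind changes.
\end{abstract}

\section{Introduction}

The likelihood ratio of two probability measures on infinite strings is a
nonnegative martingale. It converges almost surely, but it may pass the value
$1$ infinitely often on the way, and each passage reverses the verdict on which
measure fits the data better. We ask how large and how numerous these
oscillations can be.

Let $U(\eps)$ be the number of upcrossings of $[1-\eps,1+\eps]$ by a
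nonnegative martingale of mean $1$. For a single $\eps\in(0,1)$, the
inequalities of Doob~\cite{Doob} and Dubins~\cite{Dubins} give
\begin{equation}\label{eq:classical}
\E[U(\eps)]\le\frac{1-\eps}{2\eps}
\qquad\text{and}\qquad
P[U(\eps)\ge k]\le\Big(\frac{1-\eps}{1+\eps}\Big)^k\le e^{-2\eps k}.
\end{equation}
Sharp bounds for a single interval are also known under moment
constraints~\cite{McDonald,GMS}.

Leike and Hutter~\cite{LH} considered infinitely many intervals at once. Their
main theorem \cite[Thm.~6]{LH} provides a nonnegative martingale of mean $1$
with
\begin{equation}\label{eq:goal}
P[\forall m.\;U(f(m))\ge m]\ge1-\delta
\end{equation}
whenever $0<\delta<1/2$, the function $f$ is monotone decreasing with
$\sum_m f(m)\le\delta/2$, and $P$ has a property called perpetual entropy. We
know of no later improvement. Indeed, \cite[Thm.~9]{LH} asserts that the
probability in \eqref{eq:goal} vanishes for every non-summable decreasing $f$.

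That assertion is false. In Section~\ref{sec:lower} we obtain \eqref{eq:goal}
for every nonatomic $P$ and every $f$, monotone or not, such that
\[
mf(m)\le\delta/4\ \text{ for all }m
\qquad\text{and}\qquad mf(m)\to0 .
\]
The martingale of \cite{LH} performs its oscillations one after another and
risks ruin separately for each. Ours performs many small oscillations in the
course of each large one, so that the same risk pays for many magnitudes.

The construction is optimal. Let $\beta(f)$ be the probability of the event in
\eqref{eq:goal} for Brownian motion started at $1$ and absorbed at $0$. In
Section~\ref{sec:upper} we prove that for nonatomic $P$, positive $f$, and
$0<\delta<1$, a martingale satisfying \eqref{eq:goal} exists \emph{if and only
if}
\[
mf(m)\to0\qquad\text{and}\qquad\beta(f)>1-\delta .
\]
Nonatomicity cannot be weakened, even in the theorem of \cite{LH}. Leike and
Hutter also asked whether Doob's bound on the expectation can be improved when
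one martingale has to serve all $\eps$. We show that $\E[U(\eps)]$ is always
$o(1/\eps)$, and that it can exceed any prescribed function in $o(1/\eps)$ as
$\eps\to0$.

Our tools are classical. Comparing a martingale with Brownian motion through an
embedding is a standard route to sharp inequalities; see, e.g., \cite{DGM}. The
link between crossings and local time goes back to L\'evy and was extended to
semimartingales by El Karoui~\cite{ElKaroui}. To move a martingale to a given
measure we use the interval algorithm of Han and Hoshi~\cite{HH}.

In Sections~\ref{sec:mdl} and~\ref{sec:mind} we return to the two applications
of \cite{LH}. The minimum description length (MDL) estimator can fail to settle
between any nonatomic measure and an arbitrarily small perturbation of it. For
a Bayesian learner we find the optimal probability of changing its mind
infinitely often at a given rate.

\section{Strings, Measures, and Brownian Motion}

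We use the setting of \cite{LH}. The alphabet $\Sigma$ is finite,
$\Gamma_u\subseteq\Sigma^\omega$ is the set of infinite strings that begin with
$u\in\Sigma^*$, and $\F_t$ is generated by the sets $\Gamma_u$ with $|u|=t$.
For a probability measure $P$ on $\Sigma^\omega$, a \emph{$P$-martingale} is a
martingale with respect to $P$ and $(\F_t)_{t\ge0}$. Since $\F_0$ is trivial,
it has mean $1$ iff $X_0=1$. Probabilities on auxiliary spaces are written
$\PP$, and $x^\pm:=\max\{\pm x,0\}$.

\begin{definition}[Nonatomic measure]
A string $v\in\Sigma^\omega$ is an \emph{atom} of $P$ iff $P(\{v\})>0$. A
measure without atoms is \emph{nonatomic}.
\end{definition}

Perpetual entropy asks for an $\eps>0$ such that along every string in the
support, infinitely often some symbol has conditional probability in
$(\eps,1-\eps)$. At such a position all symbols have conditional probability
below $1-\eps$, so there are no atoms. The converse fails: independent bits
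with $P[v_t=1]=1/(t+1)$ have neither atoms nor perpetual entropy.

Throughout, $(W_s)_{s\ge0}$ is a Brownian motion with $W_0=1$, and $H_x$ is the
first time it hits $x$. For $1<K\le\infty$ put $\tau_K:=H_0\wedge H_K$, where
$H_\infty:=\infty$. Let $L$ be one half of the usual local time of $W$ at $1$.
We need the following standard facts; see \cite[Chp.~VI]{RY} and, for the last
one, \cite[Thm.~6.1]{MP}.
\begin{enumerate}[(B1)]
\item $L$ is continuous and nondecreasing, $L_0=0$, and $L_s>0$ for $s>0$. It
is constant on every time interval on which $W\ne1$. Both $(W_s-1)^+-L_s$ and
$(W_s-1)^--L_s$ are martingales.
\item $L_{H_{1-\eps}}$ and $L_{H_{1+\eps}}$ are each exponentially distributed
with mean $\eps$.
\item For $\lambda>0$, the process
$(1+\lambda(W_{s/\lambda^2}-1),\,\lambda L_{s/\lambda^2})_{s\ge0}$ has the same
law as $(W,L)$.
\item Almost surely, for all $s$, the number of upcrossings of
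$[1-\eps,1+\eps]$ up to time $s$, multiplied by $2\eps$, tends to $L_s$ as
$\eps\to0$.
\end{enumerate}

The next two lemmas carry martingales from one probability space to another.
The first rests on the interval algorithm~\cite{HH}, whose validity for general
sources was shown by Watanabe and Han~\cite{WH}. The second is a simple case of
Skorokhod's embedding. Both are proved in Appendix~\ref{app}.

\begin{lemma}[Martingales $\to$ strings]\label{lem:strings}
Let $P$ be nonatomic and $K<\infty$. Let $(Y_n)_{n\ge0}$ be a $[0,K]$-valued
martingale on any probability space such that $Y_0=1$ and each $Y_n$ takes
countably many values. There are a $[0,K]$-valued $P$-martingale $X$ and almost
surely finite stopping times $0=\sigma_0\le\sigma_1\le\cdots$ such that
$(X_{\sigma_n})_{n\ge0}$ has the same law as $(Y_n)_{n\ge0}$.
\end{lemma}

\begin{lemma}[Strings $\to$ Brownian motion]\label{lem:embed}
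Let $P$ be arbitrary, let $1<K\le\infty$, and let $X$ be a $P$-martingale of
mean $1$ with $0\le X_t\le K$. There are stopping times
$0=S_0\le S_1\le\cdots\le\tau_K$ of $W$ such that $(W_{S_t})_{t\ge0}$ has the
same law as $(X_t)_{t\ge0}$.
\end{lemma}

\section{Brownian Upcrossings}

For a process $X$ in discrete or continuous time and $\eps>0$, the number
$U^X(\eps)$ of \emph{$\eps$-upcrossings} is the supremum of all $k$ for which
there are times $s_1<t_1<\dots<s_k<t_k$ with $X_{s_i}\le1-\eps$ and
$X_{t_i}\ge1+\eps$. Requiring $t_k\le t$ defines $U^X_t(\eps)$. These numbers
do not increase when $\eps$ grows or when we pass to a subsequence of the
process. We set $U^X(0):=U^X_t(0):=\infty$.

\begin{definition}[Rate]
A \emph{rate} is a function $f:\{1,2,\dots\}\to[0,\infty)$, and
$\|f\|:=\sup_m mf(m)$. The process $X$ \emph{meets} $f$ on the event
\[
E^X_f:=\{\forall m.\;U^X(f(m))\ge m\}.
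\]
\end{definition}

Thus an index with $f(m)=0$ imposes no demand. If $f$ is monotone decreasing
and summable, then $\|f\|\le\sum_m f(m)$ and $mf(m)\to0$.

For Brownian motion we define the stopping times
\begin{gather*}
T^f_m:=\inf\{s\ge0\mid U^W_s(f(m))\ge m\},\qquad T^f:=\sup_m T^f_m,\\
R^f:=\inf\{s\ge T^f\mid W_s=1\},
\end{gather*}
all of which are nondecreasing in $f$, and the probabilities
\[
\beta_K(f):=\PP[R^f<\tau_K],\qquad\beta(f):=\beta_\infty(f).
\]
Since $W_{T^f_m}=1+f(m)$, continuity gives $W_{T^f}\ge1$ whenever $T^f<\infty$.
Hence $R^f<H_0$ iff $T^f_m\le H_0$ for all $m$. So $\beta(f)$ is the
probability that $W$, absorbed at $0$, meets $f$, as in the introduction.

The probability of failure is governed by the local time spent in meeting $f$.
With $g(m):=1/m$, define the constant
\[
\kappa:=\E[L_{R^g}].
\]

\begin{lemma}[Local time of a rate]\label{lem:cost}
We have $2.5<\kappa<4$, and $\E[L_{R^f}]\le\kappa\|f\|$ for every rate $f$. If
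$mf(m)\to0$, then $T^f_m\to0$ almost surely.
\end{lemma}
\begin{proof}
By (B1),
\begin{equation}\label{eq:sup}
L_{R^f}=L_{T^f}=\sup_m L_{T^f_m}.
\end{equation}
Since $f\le\|f\|g$, monotonicity and (B3) give $\E[L_{R^f}]\le\kappa\|f\|$.

To complete $m$ $\eps$-upcrossings, $W$ makes $2m$ passages, alternately to
$1-\eps$ and to $1+\eps$. A passage collects no local time before it reaches
$1$. By (B2) and the strong Markov property, the passages collect independent
exponential amounts of mean $\eps$. Hence $L_{T^g_m}=G_m/m$, where $G_m$ has
the gamma distribution of shape $2m$ and scale $1$, and
$\kappa=\E[\sup_m G_m/m]$. We will not need the joint law of the $G_m$.

As $G_m/m\to2$ in probability,
$\kappa\ge\E[\max\{G_1,2\}]=2+4e^{-2}>2.5$.

For the upper bound, let $(Z_m)_{m\ge0}$ be a random walk from $0$ whose steps
are independent copies of $G_1-3$, and let $V:=\sup_{m\ge0}Z_m$. The identity
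of Kac and Spitzer~\cite{Spitzer}, valid for every random walk with integrable
steps, reads $\E[\max_{0\le m\le n}Z_m]=\sum_{m=1}^n\E[Z_m^+]/m$. Since $Z_m$
has the law of $G_m-3m$,
\[
\kappa\le3+\sum_{m=1}^\infty\frac{\E[(G_m-3m)^+]}{m}=3+\E[V].
\]
We bound $\E[V]$ by Kingman's argument~\cite{Kingman}. Let $\xi$ be a step
independent of $V$. Then $\E[\xi]=-1$, $\E[\xi^2]=3$, and
$\E[e^{\xi/3}]=9/(4e)<1$. So $e^{Z_m/3}$ is a supermartingale,
$\PP[V>x]\le e^{-x/3}$, and $\E[V^2]<\infty$. The variable $(V+\xi)^+$ has the
law of $V$. With $N:=(V+\xi)^-$, the first two moments of $V+\xi$ therefore
give
\[
\E[V]-\E[N]=\E[V]-1,\qquad \E[V^2]+\E[N^2]=\E[V^2]-2\E[V]+3 .
\]
Thus $\E[N]=1$, and $\E[N^2]>1$ because $N=0$ with positive probability. It
follows that $\E[V]=(3-\E[N^2])/2<1$ and $\kappa<4$.

Finally let $mf(m)\to0$. Applying what we have shown to $f\one_{\{m>M\}}$
yields $\E[\sup_{m>M}L_{T^f_m}]\le\kappa\sup_{m>M}mf(m)\to0$. So
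$L_{T^f_m}\to0$ almost surely, and $T^f_m\to0$ because $L_s>0$ for all $s>0$.
\end{proof}

\begin{lemma}[Brownian success probability]\label{lem:beta}
Let $f$ be a rate.
\begin{enumerate}[(a)]
\item For $1<K\le\infty$,
\[
\big(1-\tfrac1K\big)\big(1-\beta_K(f)\big)=\E[L_{R^f\wedge\tau_K}]\le\kappa\|f\|.
\]
\item $1-\kappa\|f\|\le\beta(f)\le e^{-2\|f\|}$.
\item If $f<1$ is monotone decreasing, then
$\beta(f)\ge\prod_m\frac{1-f(m)}{1+f(m)}$.
\item If $f<1$ and $mf(m)\to0$, then $\beta(f)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The time $\rho:=R^f\wedge\tau_K$ is finite, and $W_\rho=1$ iff
$R^f<\tau_K$. Stop the martingales of (B1) at $\rho\wedge s$ and let
$s\to\infty$, using bounded and monotone convergence. This gives
$\PP[W_\rho=0]=\E[L_\rho]$ and, for finite $K$, also
$(K-1)\PP[W_\rho=K]=\E[L_\rho]$. Add the probabilities and apply
Lemma~\ref{lem:cost}.

(b) The lower bound is (a). For $0<\eps<1$, Brownian motion started at $1-\eps$
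reaches $1+\eps$ before $0$ with probability $\frac{1-\eps}{1+\eps}$, while the
downward passages succeed almost surely. So
\begin{equation}\label{eq:geometric}
\PP[U^W_{H_0}(\eps)\ge m]=\Big(\frac{1-\eps}{1+\eps}\Big)^m\le e^{-2m\eps}.
\end{equation}
For $\eps\ge1$ the probability is $0$. Take $\eps=f(m)$ and the infimum over
$m$.

(c) The product is the probability that $W$ visits
$1-f(1),1+f(1),1-f(2),1+f(2),\dots$ in this order before $H_0$. In that case it
meets $f$.

(d) Choose $M$ such that $f':=f\one_{\{m>M\}}$ has $\kappa\|f'\|<1$, and choose
$\eps\in(\max_m f(m),1)$. By (b), $R^{f'}<H_0$ with positive probability. By
\eqref{eq:geometric} and the strong Markov property, $W$ then makes $M$ further
$\eps$-upcrossings before $H_0$ with positive probability.
\end{proof}

\section{Optimally Oscillating Martingales}\label{sec:lower}

By Lemma~\ref{lem:cost}, Brownian motion satisfies all but finitely many
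demands immediately after time $0$. A process in discrete time cannot do this.
We therefore postpone the small oscillations, treating finitely many magnitudes
at a time. The condition $mf(m)\to0$ makes the postponement almost free.

\begin{theorem}[An optimally oscillating martingale]\label{thm:lower}
Let $P$ be nonatomic, let $f$ be a rate with $mf(m)\to0$, and let
$1<K\le\infty$. For every $p<\beta_K(f)$ there is a bounded $P$-martingale $X$
of mean $1$ with $0\le X_t\le K$ and
\[
P[\forall m.\;U^X(f(m))\ge m]>p .
\]
\end{theorem}
\begin{proof}
Since $W$ is bounded on $[0,H_0]$, we have $\beta_K(f)\to\beta(f)$ as
$K\to\infty$. So we may assume $K<\infty$. Put $\eta:=\beta_K(f)-p$ and choose
integers $0=M_0<M_1<\cdots$ such that
\begin{equation}\label{eq:blocks}
\frac{\kappa K}{K-1}\,\sup_{m>M_j}mf(m)<2^{-j}\eta\qquad\text{for all }j\ge1 .
\end{equation}
For $j\ge0$ define a rate $f_j$ and a finite grid $A_j$ by
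\[
f_j:=f\one_{\{M_j<m\le M_{j+1}\}},\qquad
A_j:=\big(\{0,1,K\}\cup\{1\pm f_j(m)\mid m\ge1\}\big)\cap[0,K].
\]
The \emph{fair walk} on $A_j$ is absorbed at $0$ and $K$. From any other grid
point $y$, with neighbors $y'<y<y''$, it moves to $y''$ with probability
$(y-y')/(y''-y')$ and to $y'$ otherwise.

We define a process $Y$ with $Y_0=1$ in phases $j=0,1,\dots$. Phase $j$ begins
with one idle step at $1$ and then follows a fresh fair walk on $A_j$. It ends
as soon as the path of this walk has met $f_j$ and the walk is at $1$. If this
never happens, the phase lasts forever.

\claim{1}{$Y$ is a $[0,K]$-valued martingale, and each $Y_n$ takes finitely
many values.}
Every phase takes at least one step, so $Y_n$ is defined for all $n$. The past
determines the current phase. Given the past, the next increment has mean zero
and at most two possible values.

\claim{2}{Given that phase $j$ begins, it ends with probability
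$\beta_K(f_j)$.}
Record the points of $A_j$ that $W$ visits up to time $\tau_K$, omitting
immediate repetitions. By the strong Markov property, the record is a fair walk
on $A_j$ run until absorption. Let $f_j(m)>0$. If both points $1\pm f_j(m)$ lie
in $[0,K]$, they are grid points, so at every time up to $\tau_K$ the record
and $W$ have made equally many $f_j(m)$-upcrossings. Otherwise neither makes
any. As $1$ is a grid point too, the record meets $f_j$ and then visits $1$ iff
$R^{f_j}<\tau_K$.

\claim{3}{$Y$ meets $f$ with probability greater than $p$.}
Every index $m$ belongs to some block $(M_j,M_{j+1}]$, so $Y$ meets $f$ if all
phases end. We have $\beta_K(f_0)\ge\beta_K(f)$ since $f_0\le f$. For $j\ge1$,
Lemma~\ref{lem:beta}(a) and \eqref{eq:blocks} give
$1-\beta_K(f_j)<2^{-j}\eta$. By Claim~2, the probability that some phase lasts
forever is at most
\[
\sum_{j=0}^\infty\big(1-\beta_K(f_j)\big)<1-\beta_K(f)+\eta=1-p .
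\]

By Claim~1 we can apply Lemma~\ref{lem:strings} to $Y$. The resulting
$P$-martingale $X$ meets $f$ whenever $(X_{\sigma_n})_{n\ge0}$ does, so Claim~3
completes the proof.
\end{proof}

The theorem yields explicit sufficient conditions. The second one below shows
that it contains \cite[Thm.~6]{LH}, including the constant.

\begin{corollary}[Explicit conditions]\label{cor:explicit}
Let $P$ be nonatomic, let $0<\delta<1$, and let $f$ be a rate such that
\begin{enumerate}[(a)]
\item $mf(m)\to0$ and $\|f\|<\delta/\kappa$, for which $\|f\|\le\delta/4$
suffices; or
\item $f$ is monotone decreasing and $\sum_m f(m)\le\delta/2$.
\end{enumerate}
Then some bounded nonnegative $P$-martingale of mean $1$ meets $f$ with
probability greater than $1-\delta$.
\end{corollary}
\begin{proof}
In both cases $mf(m)\to0$, so it suffices to check $\beta(f)>1-\delta$. In case
(a) use Lemma~\ref{lem:beta}(b). In case (b) we may assume $f\not\equiv0$, and
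Lemma~\ref{lem:beta}(c) gives
$\beta(f)\ge1-\sum_m\frac{2f(m)}{1+f(m)}>1-\delta$.
\end{proof}

\begin{corollary}[All magnitudes at once]\label{cor:concrete}
Let $P$ be nonatomic, let $0<\delta<1$, and let $h:(0,1)\to[0,\delta/4]$
satisfy $h(\eps)\to0$ as $\eps\to0$. There is a bounded nonnegative
$P$-martingale $X$ of mean $1$ with
\[
P\big[\forall\eps\in(0,1).\;U^X(\eps)\ge\lfloor h(\eps)/\eps\rfloor\big]>1-\delta .
\]
\end{corollary}
\begin{proof}
Put $f(m):=\sup\{\eps\mid h(\eps)\ge m\eps\}$, with $\sup\emptyset:=0$. Then
$mf(m)\le\sup_{\eps\le\delta/(4m)}h(\eps)$, so Corollary~\ref{cor:explicit}(a)
applies. If $m:=\lfloor h(\eps)/\eps\rfloor\ge1$, then $\eps\le f(m)$, and on
$E^X_f$ we get $U^X(\eps)\ge U^X(f(m))\ge m$.
\end{proof}

For instance, the number of upcrossings can be of order at least
$1/(\eps\ln\ln\frac1\eps)$, compared with $1/(\eps(\ln\frac1\eps)^2)$ in
\cite[Cor.~8]{LH}.

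In expectation we can approach Doob's bound \eqref{eq:classical} including its
constant. The proof chooses one of countably many martingales at random. Leike
and Hutter \cite[Sec.~5]{LH} used this device to treat a sparse sequence of
magnitudes. We apply it to random walks, each of which is nearly optimal for a
whole range of magnitudes.

\begin{theorem}[Expected upcrossings]\label{thm:expected}
Let $P$ be nonatomic and let $h:(0,\frac12]\to[0,1)$ satisfy $\sup h<1$ and
$h(\eps)\to0$ as $\eps\to0$. There is a bounded nonnegative $P$-martingale $X$
of mean $1$ with
\[
\E[U^X(\eps)]\ge h(\eps)\,\frac{1-\eps}{2\eps}
\qquad\text{for all }\eps\in(0,\tfrac12].
\]
\end{theorem}
\begin{proof}
Choose $\theta\in(0,1)$ with $h\le\theta^2$ and an integer $K\ge2$ with
$1-1/K\ge\theta$. Choose $\frac12=\eps_0>\eps_1>\cdots$ tending to $0$ such
that $h\le\theta^{j+2}$ on $(0,\eps_j]$, and positive integers $n_0<n_1<\cdots$
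with $2/(n_j\eps_{j+1})\le1-\theta$. Draw $J\in\{0,1,\dots\}$ with
$\PP[J\ge j]=\theta^j$. Given $J$, let $Y$ be the symmetric random walk with
steps $\pm1/n_J$, started at $1$ and absorbed at $0$ and $K$. By
Lemma~\ref{lem:strings} it suffices to prove the bound for $Y$.

Let $\eps_{j+1}<\eps\le\eps_j$ and condition on $J=i$, where $i\ge j$. Put
$n:=n_i$ and $\eps':=\lceil n\eps\rceil/n$, so that $\eps'<3/4$. Consider a
gambler who buys one unit of $Y$ at $1-\eps'$, sells it at $1+\eps'$, and
repeats. At absorption her gain is
\[
2\eps'U^Y(\eps')-(1-\eps')\one_{\{Y\text{ is absorbed at }0\}} .
\]
The gain has mean zero, since the steps are bounded and the absorption time is
integrable. Absorption at $0$ has probability $1-1/K$. Both $\eps/\eps'$ and
$(1-\eps')/(1-\eps)$ are at least $1-1/(n\eps)$, and
$(1-1/(n\eps))^2\ge\theta$. Hence
\[
\E[U^Y(\eps)\mid J=i]\ge\Big(1-\frac1K\Big)\frac{1-\eps'}{2\eps'}
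\ge\theta^2\,\frac{1-\eps}{2\eps}.
\]
Averaging over $i\ge j$ gives $\E[U^Y(\eps)]\ge\theta^{j+2}(1-\eps)/(2\eps)$,
and $\theta^{j+2}\ge h(\eps)$.
\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

We now show that the rate, the probability, and the class of measures in
Theorem~\ref{thm:lower} are all best possible. The bound on the rate expresses
the familiar principle that crossings of order $1/\eps$ require local time
(cf.~\cite{ElKaroui}), which a process in discrete time does not accumulate.

\begin{theorem}[Upper bound on the rate]\label{thm:rate}
For every $P$ and every nonnegative $P$-martingale $X$ of mean $1$, as
$\eps\to0$,
\[
\eps\,U^X(\eps)\to0\ \text{ almost surely}
\qquad\text{and}\qquad\eps\,\E[U^X(\eps)]\to0 .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:embed} we may assume $X_t=W_{S_t}$. Let
$S_\infty:=\lim_tS_t\le H_0<\infty$ and fix $n$. In any sequence of successive
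upcrossings of $X$, at most $n$ begin before time $n$. The others are
upcrossings of $W$ within $[S_n,S_\infty]$. Therefore
\[
U^X(\eps)\le n+U^W_{S_\infty}(\eps)-U^W_{S_n}(\eps).
\]
By (B4), $\limsup_{\eps\to0}2\eps U^X(\eps)\le L_{S_\infty}-L_{S_n}$. The right
side tends to $0$ as $n\to\infty$ because $L$ is continuous. By
\eqref{eq:classical}, $P[\eps U^X(\eps)\ge x]\le e^{-2x}$. So the variables
$\eps U^X(\eps)$ are uniformly integrable, and their means tend to $0$ as well.
\end{proof}

Thus the assumption $h(\eps)\to0$ is necessary in Corollary~\ref{cor:concrete}
and in Theorem~\ref{thm:expected}. This settles the question at the end of
\cite{LH}: for each martingale, Doob's $O(1/\eps)$ improves to $o(1/\eps)$, and
no fixed function in $o(1/\eps)$ bounds the growth for all martingales.

\begin{theorem}[Upper bound on the probability]\label{thm:prob}
Let $P$ be arbitrary, let $1<K\le\infty$, and let $X$ be a $P$-martingale of
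mean $1$ with $0\le X_t\le K$. Let $f$ be a rate with infinitely many nonzero
values. If $P(E^X_f)>0$, then
\[
mf(m)\to0\qquad\text{and}\qquad P(E^X_f)<\beta_K(f).
\]
\end{theorem}
\begin{proof}
Suppose $mf(m)\ge c>0$ for infinitely many $m$. On $E^X_f$ we then have
$U^X(c/m)\ge m$ for these $m$, contradicting Theorem~\ref{thm:rate}. So
$mf(m)\to0$.

By Lemma~\ref{lem:embed} assume $X_t=W_{S_t}$ with $S_t\le\tau_K$, and let
\[
B_t:=\{T^f\le S_t\text{ and }W_{S_t}<1\}.
\]
On $B_t$ we have $W_{T^f}\ge1>W_{S_t}$, hence $R^f<S_t\le\tau_K$.

On $E^X_f$, for each $m$ there is a $t$ with $T^f_m\le S_t$. Since $T^f_m\to0$
by Lemma~\ref{lem:cost}, the supremum $T^f$ is attained, so $T^f\le S_t$ for
all large $t$. Moreover $X_t<1$ infinitely often on $E^X_f$, because $f$ has
infinitely many nonzero values. Up to a null set, therefore,
\[
E^X_f\subseteq\bigcup_tB_t\subseteq\{R^f<\tau_K\}.
\]

To get strict inequality, fix $t$ with $\PP(B_t)>0$. Let $C$ be the part of
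$B_t$ on which $W$, from time $S_t$ on, hits $0$ before $1$. By the strong
Markov property, $\PP(C)=\E[(1-W_{S_t})\one_{B_t}]>0$. On $C$ we have $X_n<1$
for all $n\ge t$, so $U^X(\eps)\le t$ for all $\eps>0$, and $X$ does not meet
$f$. Hence $\PP(E^X_f)+\PP(C)\le\beta_K(f)$.
\end{proof}

\begin{corollary}[Exact characterization]\label{cor:exact}
Let $P$ be nonatomic, let $f:\{1,2,\dots\}\to(0,1)$, and let $0<\delta<1$. A
nonnegative $P$-martingale $X$ of mean $1$ with $P(E^X_f)\ge1-\delta$ exists if
and only if $mf(m)\to0$ and $\beta(f)>1-\delta$. One with $P(E^X_f)>0$ exists
if and only if $mf(m)\to0$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:prob} for $K=\infty$ with
Lemma~\ref{lem:beta}(d).
\end{proof}

In particular the optimal probability is the same for all nonatomic measures.
By Lemma~\ref{lem:beta}(b), the optimal probability of failure is within
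universal constant factors of $\min\{1,\|f\|\}$ whenever $mf(m)\to0$. The
constant in Corollary~\ref{cor:explicit}(a) is also sharp.

\begin{corollary}[The best constant]\label{cor:constant}
Let $c>1/\kappa$. For all sufficiently small $\delta>0$ there is a positive
monotone decreasing rate $f$ with $mf(m)\to0$ and $\|f\|=c\delta$ such that
$P(E^X_f)<1-\delta$ for every $P$ and every nonnegative $P$-martingale $X$ of
mean $1$.
\end{corollary}
\begin{proof}
Let $g_M(m):=\min\{1/m,M/m^2\}$. By \eqref{eq:sup},
$\E[L_{R^{g_M}}]\ge\E[\max_{m\le M}L_{T^g_m}]$, and the right side tends to
$\kappa$. Fix $M$ with $c\,\E[L_{R^{g_M}}]>1$ and put $f:=c\delta g_M$. By
Lemma~\ref{lem:beta}(a) and (B3),
\[
\frac{1-\beta(f)}{\delta}
=c\,\E\big[L_{R^{g_M}\wedge H_{1-1/(c\delta)}}\big]
\longrightarrow c\,\E[L_{R^{g_M}}]>1\qquad(\delta\to0).
\]
So $\beta(f)<1-\delta$ for small $\delta$, and Theorem~\ref{thm:prob} applies.
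\end{proof}

\begin{remark}[Summability is not necessary]
The rate $f(m):=\delta/(4m\log_2(m+1))$ is decreasing and not summable, yet by
Corollary~\ref{cor:explicit} it can be met with probability above $1-\delta$.
This contradicts \cite[Thm.~9]{LH}. The proof given there waits until the first
$m$ demands are satisfied, and bounds the chance of satisfying demand $m+1$ by
the chance of one further $f(m+1)$-upcrossing. But no further upcrossing may be
needed: the narrower interval may have been upcrossed $m+1$ times already. Our
fair walks exploit exactly this possibility.
\end{remark}

It remains to consider measures with atoms. On an atom, summability is indeed
necessary, and it is not sufficient.

\begin{theorem}[Measures with atoms]\label{thm:atoms}
Let $P$ be arbitrary, let $D$ be its set of atoms, and let $X$ range over the
nonnegative $P$-martingales of mean $1$.
\begin{enumerate}[(a)]
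\item For every $v\in D$ and $0<\delta<1$ there is a positive monotone
decreasing rate $f$ with $\sum_mf(m)\le\delta/2$ such that $v\notin E^X_f$ for
all $X$.
\item If $f$ is a non-summable rate, then $D\cap E^X_f=\emptyset$ for all $X$.
If in addition $mf(m)\to0$, then
\[
\lim_{\lambda\downarrow0}\,\sup_XP(E^X_{\lambda f})=1-P(D).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $v\in D$, $p_t:=P(\Gamma_{v_{1:t}})$, and $x_t:=X_t(v)$. By nonnegativity
and the martingale property, $p_{t+1}x_{t+1}\le p_tx_t\le1$. Thus
$(x_{t+1}-x_t)^+\le1/p_{t+1}-1/p_t$, and
\begin{equation}\label{eq:variation}
\sum_{t\ge n}(x_{t+1}-x_t)^+\le r_n:=\frac1{P(\{v\})}-\frac1{p_n}.
\end{equation}
The numbers $r_n$ do not depend on $X$ and tend to $0$.

(a) By \eqref{eq:variation}, $U^X(\eps)(v)\le n+r_n/(2\eps)$. Choose $n\ge1$
with $r_n<\delta/4$ and put $f(m):=\frac{\delta}{8n}\min\{1,2^{2n-m}\}$. Then
$\sum_mf(m)\le\delta/2$, but $U^X(f(2n))(v)\le n+4nr_n/\delta<2n$.

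(b) Every $\eps$-upcrossing contains a step with $x_t<1+\eps\le x_{t+1}$. If
$v\in E^X_f$, it follows that for all $\eps>0$,
\[
\#\{m\mid f(m)\ge\eps\}\le U^X(\eps)(v)\le\#\{t\mid x_t<1+\eps\le x_{t+1}\}.
\]
Integrating over $\eps$ and using \eqref{eq:variation} gives
$\sum_mf(m)\le r_0<\infty$. This proves the first statement, and with it
$P(E^X_{\lambda f})\le1-P(D)$ for all $\lambda>0$.

For the converse assume $P(D)<1$ and let $\eta>0$. The measure
$P':=P(\,\cdot\mid D^c)$ is nonatomic. By Corollary~\ref{cor:explicit} there
are $\lambda>0$ and a bounded nonnegative $P'$-martingale $X'$ of mean $1$ with
$P'(E^{X'}_{\lambda f})>1-\eta$. Let $w_t:=P(D^c\mid\F_t)$. On $\Gamma_u$ with
$|u|=t$ and $P(\Gamma_u)>0$ it equals $P(D^c)P'(\Gamma_u)/P(\Gamma_u)$. Hence
$w_t$ and $w_tX'_t$ are $P$-martingales, and
\[
X_t:=1+w_t(X'_t-1)
\]
is a nonnegative $P$-martingale of mean $1$. Under $P'$, almost surely all
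$w_t$ are positive, and $w_t\to1$ by L\'evy's zero-one law. So
$P'[\inf_tw_t\ge\theta]>1-\eta$ for some $\theta>0$. When $\inf_tw_t\ge\theta$
and $X'$ meets $\lambda f$, the process $X$ meets $\theta\lambda f$ and every
smaller multiple of $f$. This has $P$-probability at least
$(1-2\eta)(1-P(D))$.
\end{proof}

Taking $\delta<P(\{v\})$ in part (a) and comparing with
Corollary~\ref{cor:explicit}(b), we see that the conclusion of
\cite[Thm.~6]{LH} holds for a measure $P$ if and only if $P$ is nonatomic.

\section{Application to Minimum Description Length}\label{sec:mdl}

Consider a model class $\{P,Q\}$ whose two members have the same code length.
On data $u$, MDL selects $Q$ if $Q(\Gamma_u)>P(\Gamma_u)$, and $P$ if the
reverse inequality holds. For $P$ with perpetual entropy, \cite[Cor.~13]{LH}
provides a $Q$ for which the selection fails to converge with high probability.
We obtain this for all nonatomic $P$, with $Q$ uniformly close to $P$ and with
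oscillations of any attainable order.

\begin{corollary}[MDL oscillates between close models]
Let $P$ be nonatomic, let $\delta,r\in(0,1)$, and let $f$ be a positive rate
with $mf(m)\to0$ and $\|f\|\le r\delta/8$. There is a probability measure $Q$
with $(1-r)P\le Q\le(1+r)P$ such that, with $P$-probability greater than
$1-\delta$, the ratio $Q(\Gamma_{v_{1:t}})/P(\Gamma_{v_{1:t}})$ meets $f$. On
this event MDL changes its selection infinitely often.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:beta}(a) gives $1-\beta_2(f/r)\le2\kappa\delta/8<\delta$. By
Theorem~\ref{thm:lower}, some $[0,2]$-valued $P$-martingale $X$ of mean $1$
meets $f/r$ with probability greater than $1-\delta$. Let $X_\infty$ be its
limit and set $dQ:=(1+r(X_\infty-1))\,dP$. The likelihood ratio at time $t$ is
$1+r(X_t-1)$, which meets $f$ whenever $X$ meets $f/r$.
\end{proof}

\section{Application to Mind Changes}\label{sec:mind}

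A Bayesian learner gives prior weights $c\in(0,1)$ and $1-c$ to two hypotheses
$Q_1$ and $Q_0$, so that the data have law $P=cQ_1+(1-c)Q_0$. Its belief in
$Q_1$ after seeing $u$ is $cQ_1(\Gamma_u)/P(\Gamma_u)$. We say that it
\emph{changes its mind at rate $f$} iff, for every $m$, the belief upcrosses
$[c-f(m),c+f(m)]$ at least $m$ times. Changes of one fixed size were studied by
Davis~\cite{Davis} and in \cite[Sec.~7]{LH}. As noted there, the martingales of
\cite[Thm.~6]{LH} are unbounded and so do not describe beliefs.

\begin{corollary}[Optimal probability of mind changes]
Fix a nonatomic $P$, a prior weight $c\in(0,1)$, and a positive rate $f$. Over
all pairs $Q_0,Q_1$ with $P=cQ_1+(1-c)Q_0$, the supremum of the $P$-probability
that the learner changes its mind at rate $f$ equals
\[
\beta_{1/c}(f/c)\ \ge\ 1-\frac{\kappa\|f\|}{c(1-c)}
\]
if $mf(m)\to0$, and equals $0$ otherwise.
\end{corollary}
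\begin{proof}
The belief divided by $c$ is a $[0,1/c]$-valued $P$-martingale $X$ of mean $1$,
and the event in question is $E^X_{f/c}$. Every such martingale arises in this
way, from $dQ_1:=X_\infty\,dP$ and $dQ_0:=\frac{1-cX_\infty}{1-c}\,dP$. Now
apply Theorems~\ref{thm:lower} and~\ref{thm:prob} and Lemma~\ref{lem:beta}(a)
with $K=1/c$.
\end{proof}

\section{Conclusion}

Indefinite oscillation is governed by the sequence $mf(m)$. For a nonatomic
measure, a rate with values in $(0,1)$ can be met with positive probability
exactly when this sequence tends to zero. The optimal probability is then the
Brownian value $\beta(f)$, which bounded martingales approach and no martingale
attains (Theorems~\ref{thm:lower} and~\ref{thm:prob}). For the expected number
of upcrossings the threshold is likewise $o(1/\eps)$
(Theorems~\ref{thm:expected} and~\ref{thm:rate}). Summability is necessary only
on atoms (Theorem~\ref{thm:atoms}).

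We have identified the best constant $\kappa$ as an expected local time and
shown that it lies between $2.5$ and $4$. We do not know whether it has a
closed form.

\appendix
\section{Appendix}\label{app}

\subsection{Martingales on a Given Measure}

\begin{proof}[Proof of Lemma~\ref{lem:strings}]
Fix $u\in\Sigma^*$ with $P(\Gamma_u)>0$ and a distribution $\mu$ on a countable
set. We first sample from $\mu$ by reading finitely many symbols after $u$.

Assign to each $w\in\Sigma^*$ a half-open interval $I_w$ of length
$P(\Gamma_{uw}\mid\Gamma_u)$, such that the empty string gets $[0,1)$ and the
intervals $I_{wa}$, $a\in\Sigma$, partition $I_w$. Also partition $[0,1)$ into
half-open intervals $J_y$ of length $\mu(y)$. Read symbols until the string $w$
read so far satisfies $\emptyset\ne I_w\subseteq J_y$ for some $y$, and output
this $y$.

The maximal length $d_t$ of the intervals $I_w$ with $|w|=t$ tends to $0$,
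since otherwise K\H{o}nig's lemma would produce an atom of $P$. Those intervals
of level $t$ that lie inside $J_y$ have total length at least $\mu(y)-2d_t$.
So, given $\Gamma_u$, the output is $y$ with probability at least $\mu(y)$.
These bounds sum to $1$. Hence the procedure halts almost surely and its output
has law $\mu$.

Now put $\sigma_0:=0$ and $\tilde Y_0:=1$. Given $\sigma_n$ and
$\tilde Y_0,\dots,\tilde Y_n$, run the procedure with $u:=v_{1:\sigma_n}$,
taking for $\mu$ the conditional law of $Y_{n+1}$ given that $Y_0,\dots,Y_n$
have these values. Let $\sigma_{n+1}$ be the time at which it halts and
$\tilde Y_{n+1}$ its output. Then $\tilde Y$ has the law of $Y$ and is a
martingale for the filtration $(\F_{\sigma_n})_{n\ge0}$. Being bounded, it has
a limit $\tilde Y_\infty\in[0,K]$ with
$\tilde Y_n=\E[\tilde Y_\infty\mid\F_{\sigma_n}]$. Define
$X_t:=\E[\tilde Y_\infty\mid\F_t]$. Optional stopping gives
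$X_{\sigma_n}=\tilde Y_n$ almost surely.
\end{proof}

\subsection{Embedding in Brownian Motion}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $\mu$ be a finitely supported distribution on $[0,K]$ with mean $x$. By
induction on the size of the support, we stop a Brownian motion started at $x$
so that the stopped value has law $\mu$. If the support is a single point, stop
at once. Otherwise let $y$ be its smallest point, let $\mu'$ be $\mu$
conditioned on the other points, and let $x'$ be the mean of $\mu'$. Run the
motion until it leaves $(y,x')$. Since $x=\mu(y)y+(1-\mu(y))x'$, it leaves at
$y$ with probability $\mu(y)$, and then we stop. If it leaves at $x'$, we
continue with $\mu'$. Before it is stopped, the path stays strictly between the
extreme points of the support, and hence in $(0,K)$.

The conditional laws of $X_{t+1}$ given $X_0,\dots,X_t$ have mean $X_t$ and
finite support, because $\F_{t+1}$ is finite. Applying the rule to them in
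turn, with the strong Markov property, gives stopping times $S_t$ for which
$(W_{S_t})_{t\ge0}$ has the law of $X$. As $W$ lies in $(0,K)$ on each interval
$[S_t,S_{t+1})$, we have $S_t\le\tau_K$ for all $t$.
\end{proof}

\end{document}
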